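# A short proof of Bayes minimaxity under power priors for a class of spherically symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main theorem of Fourdrinier, Mezoued and Strawderman [8] on estimating, under quadratic loss, the location $\theta\in\mathbb{R}^p$ of a density $f(\|x-\theta\|^2)$ with finite second moment. With $F(t)=\frac12\int_t^\infty f(u)\,du$, they assume that $F/f$ is nonincreasing. They show that the generalized Bayes estimator for the prior $\|\theta\|^{-2k}$ dominates $X$ if $f$ is smooth and unimodal, $0<k\le p/2-3$, and two inequalities linking $k$ to the moments of $f$ hold.

We give a short proof which involves only first derivatives of the marginal density. Writing the estimator as $X+g(X)$, we show that the explicit superharmonic function $c^2/(c+\|x\|^2)$ lies between $\|g\|^2/2$ and $-\sigma^2\operatorname{div}g$, where $\sigma^2$ is the variance of a coordinate of $X$ and $c=2k\sigma^2$. The argument also proves more. If $p\ge4$, $f$ is bounded with finite second moment, and $F/f$ is nonincreasing, then domination holds for every $0<k\le p/2-1$.

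**AMS 2000 subject classifications:** Primary 62C10, 62C20.

**Keywords and phrases:** Bayes estimators, minimax estimators, spherical symmetry, power priors, superharmonic functions, Stein's identity.

## Contents

1. Introduction
2. A minimaxity criterion
3. Generalized Bayes estimators
4. Bayes minimax estimators
5. Examples of sampling densities
6. Concluding remarks

Appendix

References

## 1. Introduction

Suppose that we observe $X=\theta+Z$, where $\theta\in\mathbb{R}^p$ is unknown and $Z$ has density $f(\|z\|^2)$. We denote by $E$ the expectation with respect to $Z$ and set

$$R=\|Z\|,\qquad \mu_i=E[R^i],\qquad \sigma^2=\frac{\mu_2}{p},\qquad F(t)=\frac12\int_t^\infty f(u)\,du .$$

The risk of an estimator $\delta$ is $\mathcal R(\theta,\delta)=E[\|\delta(X)-\theta\|^2]$. When $\mu_2<\infty$, it is classical that $X$, whose risk equals $\mu_2$, is minimax (see [6, Section 1]). Hence so is every estimator which dominates it.

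Let $\delta_k$ be the posterior mean under the power prior

$$\pi(\theta)=\|\theta\|^{-2k}. \tag{1.1}$$

Fourdrinier, Mezoued and Strawderman proved the following result.

**Theorem 1.1** ([8, Theorem 4.1]). *Suppose that $f$ and $F/f$ are nonincreasing, that $\mu_2<\infty$, and that $f$ belongs, for some $\epsilon>0$, to the class $S^{3,p/2+1+\epsilon}(\mathbb{R}_+^*)$ of smooth, bounded and decaying functions defined in [8]. Let $0<k\le p/2-3$ be such that $\mu_{-2(k+1)}<\infty$,*

$$p\,\frac{F(0)}{f(0)}\,\frac{\mu_{-2(k+1)}}{\mu_{-2k}}\,k\le p-2(k+1) \tag{1.2}$$

*and*

$$2\left[\frac{F(0)}{f(0)}+\sigma^2\right]k^2+\left[(p-2)\frac{F(0)}{f(0)}-(p-6)\sigma^2\right]k\le(p-4)\,\sigma^2. \tag{1.3}$$

*Then $\delta_k$ dominates $X$ and is therefore minimax.*

The interest of this theorem is that $F/f$ may tend to $0$. The earlier results of [7] and [9] concern the Berger class [3], in which $F/f$ is bounded away from $0$. For the harmonic prior, $k=p/2-1$, Maruyama and Takemura [12] expressed $\delta_k$ through one-dimensional integrals and derived sufficient conditions for its minimaxity, but their formula is specific to that exponent. An account of the subject is given in [11, Chapter 5].

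The only proof of Theorem 1.1 that we know of is the original one. It follows Brandwein and Strawderman [5] in placing a superharmonic function between suitable multiples of $\|g\|^2$ and $-\operatorname{div}g$, where $g(x)=\delta_k(x)-x$. The function chosen in [8] is a multiple of $-\Delta M/m$, where $m$ and $M$ are the convolutions of $\pi$ with $f(\|\cdot\|^2)$ and $F(\|\cdot\|^2)$. Proving it superharmonic requires fourth derivatives of $M$ and leads to (1.3). A second argument, through a differential inequality, is then needed to show that its weighted ball means are monotone.

We keep the idea of [5] but use the explicit function $c^2/(c+\|x\|^2)$, with $c=2k\sigma^2$. Its superharmonicity is a one-line computation, and its ball means are not needed. The required inequalities follow by algebra from one identity for $\operatorname{div}g$ and elementary bounds on the amount of shrinkage. No result of [8] is used.

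Our only assumption on the density is the following.

**(H)** *The function $f$ is bounded, $\mu_2<\infty$, and $F=Qf$ for a nonincreasing function $Q:[0,\infty)\to[0,\infty)$.*

The densities of Theorem 1.1 satisfy (H). Indeed, when $f$ is nonincreasing, $F$ vanishes wherever $f$ does, so we may take $Q=F/f$ where $f>0$ and $Q=0$ elsewhere.

Section 2 gives a domination criterion under (H), and Section 3 establishes the properties of $\delta_k$ that we need. In Section 4, we deduce that, under (H), $\delta_k$ dominates $X$ for $p\ge4$ and $0<k\le p/2-1$. This contains Theorem 1.1. Section 5 returns to examples of [8] and Section 6 concludes. Three routine calculus verifications are written out in the appendix.

## 2. A minimaxity criterion

Assume (H) throughout this section, for which we claim no novelty. The first lemma is the spherical form of Stein's identity, which goes back to Berger [3] (see [6, Lemma 3.4]). Its proof is recalled in Appendix A.1.

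**Lemma 2.1.** *Let $v$ be a $C^1$ vector field on $\mathbb{R}^p\setminus\{0\}$ such that $\|v(y)\|=o(\|y\|^{1-p})$ as $y\to0$ and $\operatorname{div}v$ is integrable near $0$. If $Z\cdot v(x+Z)$ and $\operatorname{div}v(x+Z)$ are integrable, then*

$$E[Z\cdot v(x+Z)]=E[Q(R^2)\operatorname{div}v(x+Z)]. \tag{2.1}$$

*In particular, the choice $v(y)=y$, $x=0$ gives $E[Q(R^2)]=\sigma^2$.*

We also use two textbook facts. The first is the covariance inequality: $E[a(R)b(R)]\ge E[a(R)]\,E[b(R)]$ when $a$ and $b$ are both nonincreasing, with the reverse inequality when they are monotone in opposite directions. The second is that the mean of a superharmonic function $u$ over a sphere centered at $x$ is at most $u(x)$ and is nonincreasing in the radius [2, Chapter 3].

Conditioning on $R$ and combining these facts, we obtain, for superharmonic $u\ge0$ with $u(x)<\infty$,

$$\frac1p\,E[R^2\,u(x+Z)]\ \le\ \sigma^2\,E[u(x+Z)]\ \le\ E[Q(R^2)\,u(x+Z)]. \tag{2.2}$$

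The argument for the second inequality also appears in [8, (4.8)]. For earlier uses of the monotonicity of $Q$ in risk bounds, see [4] and [10]. We arrive at the following variant of the criterion of [5].

**Theorem 2.1.** *Assume (H). Let $g$ be a bounded $C^1$ vector field on $\mathbb{R}^p$ with bounded divergence. Suppose that a bounded superharmonic function $h\ge0$ satisfies*

$$\tfrac12\|g\|^2\le h<-\sigma^2\operatorname{div}g\quad\text{almost everywhere}. \tag{2.3}$$

*Then the risk of $X+g(X)$ is less than $\mu_2$ at every $\theta$.*

*Proof.* By (2.1), (2.3) and (2.2), in this order, the risk minus $\mu_2$ equals

$$E[\|g(X)\|^2]+2E[Q(R^2)\operatorname{div}g(X)]\ <\ 2E[h(X)]-\frac{2}{\sigma^2}E[Q(R^2)\,h(X)]\ \le\ 0 .$$

The first inequality is strict because $Q(R^2)>0$ with positive probability. □

## 3. Generalized Bayes estimators

In this section we assume (H) and $0<k\le p/2-1$. For $y\ne0$, the prior (1.1) satisfies

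$$\operatorname{div}\big(y\,\pi(y)\big)=(p-2k)\,\pi(y),\qquad -\Delta\pi(y)=2k(p-2k-2)\,\|y\|^{-2k-2}\ge0. \tag{3.1}$$

In particular, with $\pi(0)=\infty$, it is superharmonic on $\mathbb{R}^p$. The marginal density $m>0$ and the estimator $\delta_k$ are given by

$$m(x)=E[\pi(x+Z)],\qquad m(x)\,\delta_k(x)=E[(x+Z)\,\pi(x+Z)]. \tag{3.2}$$

Both expectations are $C^1$ in $x$ and may be differentiated under the expectation sign. Also, Lemma 2.1 applies to the fields $y\mapsto y\,\pi(y)$ and $y\mapsto x\,\pi(y)$, for fixed $x$. These points are checked in Appendix A.2.

The function $m$ is invariant, and $\delta_k$ is equivariant, under orthogonal transformations. So, for $x\neq0$, we may write

$$g(x)=\delta_k(x)-x=-\frac{\phi}{t}\,x,\qquad \frac{\nabla m(x)}{m(x)}=-\frac{\ell}{t}\,x,\qquad t=\|x\|^2, \tag{3.3}$$

where the real numbers $\phi$ and $\ell$ depend only on $t$.

The first lemma expresses the homogeneity of the prior. Its starting point, (3.4) below, is an equivalent form of [8, (3.17)].

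**Lemma 3.1.** *For $x\neq 0$, we have $\phi<t$ and*

$$-\operatorname{div}g(x)=2k-\Big(1-\frac{\phi}{t}\Big)\,\ell .$$

*Proof.* Taking the divergence in (3.2) and using (3.1) gives

$$\operatorname{div}(m\,\delta_k)=(p-2k)\,m>0. \tag{3.4}$$

Hence $m\,\delta_k$ has positive outward flux through every sphere centered at $0$. On such a sphere, $x\cdot m(x)\delta_k(x)=m(x)(t-\phi)$ is constant, so $\phi<t$. Expanding (3.4) and dividing by $m$ gives $p+\operatorname{div}g-(1-\phi/t)\,\ell=p-2k$. □

For a normal density, one has $\phi=\sigma^2\ell$. Under (H), this relation survives as an inequality.

**Lemma 3.2.** *For $x\ne0$, we have $0\le\sigma^2\ell\le\phi\le 2k\sigma^2$.*

*Proof.* By (3.2) and (3.3),

$$m(x)\,\phi=-E[(x\cdot Z)\,\pi(x+Z)]. \tag{3.5}$$

For the upper bound, write $-x\cdot Z=R^2-Z\cdot(x+Z)$. Apply (2.1) to $v(y)=y\,\pi(y)$, and then both inequalities in (2.2) to $u=\pi$. This gives

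$$\begin{aligned} m(x)\,\phi&=E[R^2\pi(x+Z)]-(p-2k)\,E[Q(R^2)\,\pi(x+Z)]\\ &\le p\,\sigma^2m(x)-(p-2k)\,\sigma^2m(x)=2k\sigma^2\,m(x). \end{aligned}$$

For the lower bounds, apply (2.1) in (3.5) to $v(y)=x\,\pi(y)$ instead, and differentiate $m$. We obtain

$$m(x)\,\phi=-E[Q(R^2)\;x\cdot\nabla\pi(x+Z)],\qquad m(x)\,\ell=-E[x\cdot\nabla\pi(x+Z)].$$

The left-hand sides depend only on $r=\|x\|$. We may therefore average over $x$ with respect to the uniform distribution $U_r$ on the sphere of radius $r$ about $0$, which yields

$$m\,\phi=E[Q(R^2)\,w(Z)],\qquad m\,\ell=E[w(Z)], \tag{3.6}$$

where $w(z)=-\int x\cdot\nabla\pi(x+z)\,dU_r(x)$.

Now $w(z)$ is proportional to the flux of $-\nabla\pi$ out of the ball $B_{z,r}$ of center $z$ and radius $r$. Let $s_p$ be the area of the unit sphere. For $\|z\|\ne r$, the divergence theorem and (3.1) give

$$w(z)=\begin{cases}\dfrac{2k(p-2k-2)}{s_p\,r^{p-2}}\displaystyle\int_{B_{z,r}}\|y\|^{-2k-2}\,dy&\text{if }2k<p-2,\\[3mm] (p-2)\,r^{2-p}\,\mathbf 1_{\{\|z\|<r\}}&\text{if }2k=p-2.\end{cases}$$

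Here we used that the flux through the sphere of radius $\varepsilon$ about the origin is $2k\,s_p\,\varepsilon^{p-2k-2}$, which tends to $0$ in the first case and is constant in the second.

In both cases, $w$ is a bounded, nonnegative and nonincreasing function of $\|z\|$. In the first case, this is an elementary instance of Anderson's inequality [1], proved in Appendix A.3. Thus (3.6) gives $\ell\ge0$ and, by the covariance inequality,

$$m\,\phi\ge E[Q(R^2)]\,E[w(Z)]=\sigma^2\,m\,\ell .\qquad\square$$

## 4. Bayes minimax estimators

**Theorem 4.1.** *Let $p\ge4$ and let $f$ satisfy (H). Then, for every $0<k\le p/2-1$,*

$$\mathcal R(\theta,\delta_k)<\mathcal R(\theta,X)\qquad\text{for all }\theta\in\mathbb{R}^p .$$

*In particular, $\delta_k$ dominates $X$ and is minimax.*

**Remark 4.1.** Theorem 1.1 is a special case. Its densities satisfy (H), and $0<k\le p/2-3$ implies $p\ge7$ and $k\le p/2-1$. Conditions (1.2) and (1.3), unimodality, differentiability of $f$ and the negative moment condition are not needed.

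*Proof of Theorem 4.1.* Put $c=2k\sigma^2$ and $h(x)=c^2/(c+t)$, where $t=\|x\|^2$. The function $h$ is positive and bounded. It is superharmonic because $p\ge4$ and

$$\Delta h(x)=-\frac{2c^2\,[\,pc+(p-4)\,t\,]}{(c+t)^3}.$$

We check (2.3) for $x\ne0$. By Lemmas 3.1 and 3.2, we have $0\le\phi\le c$ and $\phi<t$. As $\|g(x)\|^2=\phi^2/t$, it follows that

$$(c+t)\,\|g(x)\|^2=c\,\phi\,\frac{\phi}{t}+\phi^2\le2c^2,$$

that is, $\|g\|^2/2\le h$. Next, Lemma 3.1 and the bound $\sigma^2\ell\le\phi$ give

$$-\sigma^2\operatorname{div}g(x)\ \ge\ c-\Big(1-\frac{\phi}{t}\Big)\phi\ =\ \frac{c^2+(c-\phi)(t-\phi)+c\,\phi^2/t}{c+t}\ >\ h(x),$$

since the last two terms of the numerator are nonnegative and do not both vanish.

Finally, $g$ and its divergence are bounded: $\|g\|^2\le2c$ and, as $\ell\ge0$, $0\le-\operatorname{div}g\le2k$. Theorem 2.1 completes the proof. □

## 5. Examples of sampling densities

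Assumption (H) holds whenever $f$ is nonincreasing and log-concave on $[0,\infty)$. Such an $f$ is bounded and decays at least exponentially, so $\mu_2<\infty$. Moreover, where $f(t)>0$,

$$Q(t)=\frac12\int_0^\infty\frac{f(t+s)}{f(t)}\,ds,$$

and log-concavity makes the integrand nonincreasing in $t$. This covers the following two families, studied in [8].

**Example 1.** Let $f(t)\propto(1-t/b^2)^{A-1}\,\mathbf 1_{[0,b^2]}(t)$, with $b>0$ and $A\ge1$. The case $A=1$ is the uniform distribution on a ball.

**Example 2.** Let $f(t)\propto\exp(-\gamma\,t^\beta)$, with $\gamma>0$ and $\beta\ge1$.

Table 1 compares the ranges of $k$ reported in [8, Tables 1 and 2] with the range in Theorem 4.1, which does not depend on $A$ or $\beta$.

TABLE 1. *Upper end of the range of $k$ for which minimaxity is obtained*

| $p$ | [8], Example 1, $A=1$ | [8], Example 2, $\beta=2$ | Theorem 4.1 |
|---|---|---|---|
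| 7 | 0.130 | 0.227 | 2.5 |
| 10 | 0.130 | 0.275 | 4 |
| 15 | 0.106 | 0.277 | 6.5 |
| 20 | 0.085 | 0.259 | 9 |

## 6. Concluding remarks

The simplification rests on the fact that the superharmonic function in the method of [5] need not be built from the marginal densities. Under (H) and for $p\ge4$, a function which depends on $f$ and $k$ only through $k\sigma^2$ serves for every $0<k\le p/2-1$. The harmonic prior, already studied in [12], is the endpoint of this range.

The restriction $p\ge4$ is used only for the superharmonicity of $h$, and our argument does not settle the case $p=3$. The homogeneity of the prior enters through the first identity in (3.1), for which a substitute would be needed in order to treat other priors.

## Appendix

### *A.1. Proof of Lemma 2.1*

Use polar coordinates, and then the divergence theorem on $B_{x,r}$ for $r\ne\|x\|$. The origin contributes no flux, since $\|v(y)\|=o(\|y\|^{1-p})$. We get

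$$\begin{aligned}E[Z\cdot v(x+Z)]&=\int_0^\infty r\,f(r^2)\int_{\|z\|\le r}\operatorname{div}v(x+z)\,dz\,dr\\&=\int_{\mathbb{R}^p}F(\|z\|^2)\operatorname{div}v(x+z)\,dz .\end{aligned}$$

The second equality follows from $\int_{\|z\|}^\infty r f(r^2)\,dr=F(\|z\|^2)$ and Fubini's theorem, which applies because $F\le Q(0)f$. As $F=Qf$, this is (2.1). □

### *A.2. Regularity of the expectations in (3.2)*

Let $u(y)$ be $\pi(y)$ or a coordinate of $y\,\pi(y)$. Since $2k\le p-2$, both $u$ and $\nabla u$ are integrable on the unit ball, and $u(y)=o(\|y\|^{1-p})$ at $0$. Outside this ball, $|u(y)|\le\|y\|$ and $\nabla u$ is bounded. As $f$ is bounded and $\mu_2<\infty$, the expectations of $(1+R)\,|u(x+Z)|$ and $\|\nabla u(x+Z)\|$ are finite and locally bounded in $x$. This justifies the uses of Lemma 2.1 in Section 3 and the interchange of integrals in (3.6).

The function $G(x)=E[\nabla u(x+Z)]$ is the convolution of a function in $L^1+L^\infty$ with one in $L^1\cap L^\infty$, and so is continuous. For fixed $x$ and $a$, the segment from $x+Z$ to $x+a+Z$ almost surely avoids the origin. Hence, by Fubini's theorem,

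$$E[u(x+a+Z)]-E[u(x+Z)]=\int_0^1a\cdot G(x+sa)\,ds .$$

Thus $x\mapsto E[u(x+Z)]$ is $C^1$, with gradient $G$. □

### *A.3. Monotonicity of the ball integral in Lemma 3.2*

Slice $B_{z,r}$ by lines parallel to $z$. With $\xi\in\mathbb{R}^{p-1}$ and $L(\xi)=(r^2-\|\xi\|^2)^{1/2}$,

$$\int_{B_{z,r}}\|y\|^{-2k-2}\,dy=\int_{0<\|\xi\|<r}\ \int_{\|z\|-L(\xi)}^{\|z\|+L(\xi)}\big(\|\xi\|^2+s^2\big)^{-k-1}\,ds\,d\xi .$$

The inner integral is nonincreasing in $\|z\|$, because its integrand is no larger at the upper endpoint than at the lower one. The whole integral is therefore nonincreasing in $\|z\|$. Its value at $z=0$ is finite when $2k<p-2$. □
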